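# Inverse problems for diffusions in boxes: tomography from exit times alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $D$ be a rectangular box in $\mathbb R^d$, $d\ge2$, and let $X$ be Brownian motion with drift $\nabla\psi$, where $\psi$ is a smooth function on $\mathbb R^d$ supported in $\overline D$. Start $X$ at a known point $x$ and record only the time at which it first leaves $D$. We show that, for almost every choice of side lengths and almost every $x$, the distribution of this time determines $\psi$. The exceptional sets do not depend on $\psi$. Exit positions are not observed, and $\psi$ need not be small, analytic or generic.

## 1. Introduction

A particle released inside an opaque body wanders until it reaches the wall. The forces acting on it cannot be observed, but the duration of the trip can, and repeated trials reveal its distribution. Packet delays in a network, firing times of a neuron and rupture times of a molecular bond are data of this kind. One would like to infer the forces from the durations.

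De la Peña, Gzyl and McDonald [DGM] solved such a problem for nearest neighbor walks on finite trees. Their walk starts at one vertex, is known near the boundary and, like every such walk on a tree, is reversible. They recover its transition probabilities from the joint distributions of hitting time and hitting place for two boundary layers. This requires a detector at each vertex of both layers. We study the continuous problem in every dimension $d\ge 2$, with a clock as the only detector.

Let $D=(0,\ell_1)\times\dots\times(0,\ell_d)$, and let $\mathcal C$ be the set of real functions in $C^\infty(\mathbb R^d)$ supported in $\overline D$. Such functions vanish to infinite order at the wall and are otherwise unrestricted. For $\psi\in\mathcal C$ and $x\in D$, let
$$dX_t=\nabla\psi(X_t)\,dt+dB_t,\qquad X_0=x,\qquad \tau=\inf\{t:X_t\notin D\},$$
where $B$ is standard Brownian motion. The distribution function of $\tau$ depends on one variable, while $\psi$ depends on $d$. Our question is:

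> Can the distribution of $\tau$, for a single starting point, determine $\psi$ throughout $D$?

Despite the count of variables, it can.

**Theorem 1.1.** *Let $d\ge2$. For almost every $(\ell_1,\dots,\ell_d)\in(0,\infty)^d$ there is a set $D_0\subset D$ of full Lebesgue measure with the following property. If $x\in D_0$, and $\psi,\tilde\psi\in\mathcal C$ give the same distribution of $\tau$ from $x$, then $\psi=\tilde\psi$.*

The proof also recovers a killing rate from the distribution of a lifetime (Theorem 2.2). The moments of $\tau$ suffice, and independent observations of $\tau$ give consistent estimators on compact classes (Corollary 3.5). Some starting points must be excluded: if $x$ lies on a mid-plane of $D$, then $\psi$ and its mirror image give the same distribution. We do not treat non-gradient drifts or unknown diffusion coefficients, and we do not decide any specific box, such as the cube.

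The proof is a recursion on dimension. We continue the Laplace transform of $\tau$ to high energies and average it over energies selected by a lattice direction. The limit is the data of a similar problem with one dimension fewer. After $d-1$ steps we reach a Sturm–Liouville problem. The main difficulty is that the averages must converge at one point $x$ for all coefficients at once. We achieve this by expanding in the Fourier coefficients of the unknown and estimating each term in $L^2(dx)$.

The closest earlier result is due to Bal and Chou [BC]. On an interval with one reflecting end, one exit time distribution, from a point outside a countable set, determines the drift if it is already known on half of the interval. In higher dimensions, uniqueness theorems for a single experiment typically observe the solution on a hypersurface or an open set. They also use a specially constructed input [HLO], [K], generic spectral hypotheses [FK], or order and structure conditions [LW]. For graphs with cycles, [BILL] uses passage times between all pairs of accessible vertices. The spectral content of exit time moments is studied in [MM].

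One-dimensional potentials attached to lattice directions come from the work of Eskin, Ralston and Trubowitz on isospectral periodic potentials [ERT]. Their role at high energy is developed in [FKT] and [V]. Counting near coincidences of eigenvalues by averaging over lattices is in the spirit of [S]. The new step here is to extract these potentials from a single scalar signal.

## 2. Background and Notation

Write $\langle v\rangle=1+|v|$. For $q\in\mathcal C$, let $H=-\Delta+q$ with Dirichlet conditions on $D$. A tilde marks objects belonging to a second set of coefficients. If $q=\Delta\psi+|\nabla\psi|^2$, the generator of $X$ is $-\frac12e^{-\psi}He^{\psi}$, so
$$\mathbb P^x(\tau>2t)=e^{-\psi(x)}\,(e^{-tH}e^{\psi})(x).\tag{2.1}$$

**Definition 2.1.** A point $x\in D$ is *determining* if the following holds. Whenever $q,\tilde q,f-1,\tilde f-1\in\mathcal C$ and $\rho,\tilde\rho>0$ satisfy
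$$\rho\,(e^{-tH}f)(x)=\tilde\rho\,(e^{-t\tilde H}\tilde f)(x)\quad\text{for all }t>0,\tag{2.2}$$
we have $q=\tilde q$.

**Theorem 2.2.** *Let $d\ge2$. For almost every choice of side lengths, almost every point of $D$ is determining.*

This implies Theorem 1.1. Indeed, (2.1) gives $q=\tilde q$. Then $w=e^{\tilde\psi-\psi}$ solves $\Delta w+2\nabla\psi\cdot\nabla w=0$ with boundary value $1$, so $w=1$ by the maximum principle. Taking instead $f=1$ and $q=2V$, we see that the lifetime distribution of Brownian motion started at a determining point, and killed at the wall and at rate $0\le V\in\mathcal C$, determines $V$.

We unfold $D$ to the torus $\mathbb T=\prod_l\mathbb R/2\ell_l\mathbb Z$. Its lattice of frequencies $\Lambda$ has the orthogonal basis $b_l=(\pi/\ell_l)e_l$. Put $\alpha_l=|b_l|^2$. Extend $q$ evenly in each variable. The extension is smooth, and its Fourier coefficients $\hat q(p)$ are real and even in each coordinate. The Dirichlet operator is the restriction of $-\Delta+q$ on $\mathbb T$ to functions which are odd in each variable. The odd extension of the constant $1$ is
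$$\chi(x)=\Big(\frac2{\pi i}\Big)^d\sum_{p=\sum n_lb_l}c(n_1)\cdots c(n_d)\,e^{ip\cdot x},\tag{2.3}$$
where $c(n)=1/n$ for odd $n$ and $c(n)=0$ for even $n$.

Call $k=\sum k_lb_l\in\Lambda$ *admissible* if the integers $k_l$ are all nonzero and have greatest common divisor $1$. Associate to $k$ the real, even, $2\pi$-periodic potential
$$Q(s)=|k|^{-2}\sum_{n\in\mathbb Z}\hat q(nk)e^{ins}.\tag{2.4}$$
Let $y_1(s,\lambda)$ and $y_2(s,\lambda)$ solve $-y''+Qy=\lambda y$ with $(y(0),y'(0))$ equal to $(1,0)$ and $(0,1)$ respectively. Put $\Gamma(\lambda)=y_2'(2\pi,\lambda)$.

We use standard Sturm–Liouville facts (see [PT]). The function $\Gamma$ is entire of order $1/2$ and is asymptotic to $\cosh(2\pi\sqrt{-\lambda})$ as $\lambda\to-\infty$. Its zeros are real and simple, and the $n$th is $((2n-1)/4)^2+\overline Q+o(1)$, where $\overline Q$ is the mean of $Q$. We also need Borg's theorem.

**Theorem 2.3** ([B], [PT, Chapter 3]). *Two real square integrable potentials on an interval which are symmetric about its midpoint and have the same Dirichlet eigenvalues are equal.*

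The unequal sides of the box will do the work of the missing detectors. The trees of [DGM] give a simple example of this exchange. The example is not used later, and its notation is local.

Take a finite tree with $n$ internal vertices, among them the root $o$, and with terminal vertices $v_1,\dots,v_b$ adjacent to $u_1,\dots,u_b$. At internal vertices the walk has unknown positive nearest neighbor transition probabilities. Attach at $v_j$ a chain ending at distance $L_j$ from $u_j$. The walk is symmetric at $v_j$ and along the chain, and is absorbed at its end. Let $R$ be the largest distance from $o$ in the original tree. By [DGM, Theorem 1.1], the unknown probabilities are determined by two joint distributions of absorption time and place from $o$: one with all ends at distance $R+1$ from $o$, and one with all ends at distance $R+2$.

**Proposition 2.4.** *There are lengths $L_j\le3b^4(8n+1)$, depending only on $n$ and $b$, for which the distribution of the absorption time from $o$ alone determines the transition probabilities.*

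*Proof.* Let $U(v)=\mathbb E^v[z^\tau f_J]$, where $J$ indexes the absorbing end and the $f_j$ are given numbers. Put $z=2/(w+w^{-1})$ and $t_j=w^{L_j}$, with $w>0$ small. Solving the recurrence along each chain gives, for internal $v$,
$$U(v)=\sum_jK(v,j)\,\frac{t_jf_j-t_j^2U(u_j)}{1-t_j^2},\tag{2.5}$$
$$K(v,j)=2(1-w^2)\,p_j\,\big[(1+w^2)I-2wP-2w^2\Pi\big]^{-1}(v,u_j).$$
Here $p_j$ is the probability of the step from $u_j$ to $v_j$, $P$ is the internal transition matrix, and $\Pi$ is diagonal with entries $\sum_{j:u_j=v}p_j$. When all $f_j=1$,
$$U(o)=\sum_jK(o,j)t_j+\sum_{j,l}K(o,j)\big(\delta_{jl}-K(u_j,l)\big)t_j^2t_l+O(w^{5\min L_j}).$$

Choose integers $a_j\in[2b^4,3b^4]$ so that the $b^2$ numbers $2a_j+a_l$ are distinct. They can be chosen one at a time, since each of fewer than $b^4$ equations forbids at most one value. Set $L_j=(8n+1)a_j$. The exponents $L_j$ and $2L_j+L_l$ are then distinct multiples of $8n+1$ below $5\min L_j$.

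Each coefficient in the expansion is a ratio of polynomials of degree at most $4n$, with denominator nonzero at $0$. It is therefore determined by its first $8n+1$ Taylor coefficients, and we can read the coefficients off in order of increasing exponent. Since $K(o,j)\not\equiv0$, we obtain every $K(o,j)$ and $K(u_j,l)$. These do not depend on the lengths. Hence (2.5) gives the joint distribution of time and place for all lengths, and [DGM] applies. ∎

In a box the separation takes place in energy. The potential scatters a wave of frequency $m$ into frequencies $m+v$, changing its energy by $2m\cdot v+|v|^2$. Suppose $d=2$ and $m\to\infty$ with $m\cdot k$ bounded. For fixed $v$, the change stays bounded only if $v\in\mathbb Zk$, so the wave sees only the potential (2.4). By (2.3), such waves are present in the data. The data also contain unrelated waves of nearly the same energy, which we will remove by averaging.

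## 3. Proof of Theorem 2.2

Fix $\delta=1/20$ and $r=20(d+3)$. For $K\in\mathbb N$ put
$$\mathcal Q_K=\{q\in\mathcal C:|\hat q(p)|\le K\langle p\rangle^{-2d-1}\text{ for all }p\},\qquad W_K=2K\sum_{p\in\Lambda}\langle p\rangle^{-d-1}.$$
Every $q\in\mathcal C$ lies in some $\mathcal Q_K$.

Fix an admissible $k$. Let $\kappa_1=b_1$. For $j\ge2$, let $\kappa_j$ be $\sum_{l\le j}k_lb_l$ divided by $\gcd(k_1,\dots,k_j)$. Define
$$\Lambda_j=\mathbb Z\kappa_j+\mathbb Zb_{j+1}+\dots+\mathbb Zb_d,$$
so that $\Lambda=\Lambda_1\supset\dots\supset\Lambda_d=\mathbb Zk$. Put $\theta_1=0$ and $\theta_j=1/4$ for $j\ge2$. For $p=n_j\kappa_j+\sum_{l>j}n_lb_l\in\Lambda_j$, set
$$E_j(p)=|p+\theta_j\kappa_j|^2,\qquad c_1(p)=\prod_{l\ge1}c(n_l),\qquad c_j(p)=\prod_{l>j}c(n_l)\quad(j\ge2).$$

A *word* in $\Lambda_j$ is a sequence $\mathbf p=(p_1,\dots,p_L)$ of its elements, with $L\ge0$. Its partial sums are $P_0=0,P_1,\dots,P_L$. For $q\in\mathcal Q_K$ and $\operatorname{Im}z\ge W_K$, define the *$j$th signal* by
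$$Y_j(z,x)=\sum_{\mathbf p}(-1)^L\hat q(p_1)\cdots\hat q(p_L)\,Y_{j,\mathbf p}(z,x),\tag{3.1}$$
$$Y_{j,\mathbf p}(z,x)=\sum_{p\in\Lambda_j}c_j(p)\,\Phi\big(E_j(p+P_0)-z,\dots,E_j(p+P_L)-z\big)\,e^{i(p+P_L)\cdot x}.$$
Here $\Phi(w_0,\dots,w_L)$ is the sum of $\prod_\nu w_\nu^{-r_\nu}$ over positive integers $r_\nu$ with sum $L+r$. Thus (3.1) is obtained by applying $\partial_z^{r-1}/(r-1)!$ to the Neumann series of a resolvent. **The functions $Y_{j,\mathbf p}$ do not depend on $q$.** When all $|w_\nu|\ge W_K$,
$$|\Phi(w_0,\dots,w_L)|\le(L+1)^rW_K^{-L}\max_\nu|w_\nu|^{-r}.\tag{3.2}$$
So the series converge absolutely, uniformly in $x$ and locally uniformly in $z$. By (2.3),
$$Y_1(z,\cdot)=(\pi i/2)^d\,(H-z)^{-r}\chi.\tag{3.3}$$

We will recover $Y_{j+1}$ from $Y_j$. Fix $j<d$, and write $a=|\kappa_j|^2$ and $\alpha=\alpha_{j+1}$. Note that $a$ does not depend on $\alpha$. We have $\kappa_{j+1}=A\kappa_j+Bb_{j+1}$ for nonzero coprime integers $A,B$. Let $e$ be a unit vector orthogonal to $\kappa_{j+1}$ in the plane of $\kappa_j$ and $b_{j+1}$. For $v\in\Lambda_j$, the number $v\cdot e$ is a fixed nonzero multiple of the integer $Bn_j-An_{j+1}$. Hence it vanishes exactly on $\Lambda_{j+1}$ and is bounded away from zero elsewhere.

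For $m=N\kappa_j+Mb_{j+1}$ with $N,M\in\mathbb Z$, write
$$m+\theta_j\kappa_j=t_me+\xi_m\kappa_{j+1},\qquad \xi_m=\frac{Aa(N+\theta_j)+B\alpha M}{A^2a+B^2\alpha}.$$
Then, for $v\in\Lambda_j$,
$$E_j(m+v)=t_m^2+2t_m\,v\cdot e+|v+\xi_m\kappa_{j+1}|^2.\tag{3.4}$$

Let $R$ run through large powers of $2$, and let $\mathcal M_R$ be the set of such $m$ with $R\le M\le2R$ and $|\xi_m|\le1$. On $\mathcal M_R$, both $|N|$ and $|t_m|$ are comparable to $R$. Each $M$ occurs $O(1)$ times, and $t_m$ is a fixed nonzero multiple of $M$ plus $O(1)$. Constants may depend on the box, on $k$, and later on $K$ and $z$.

Call $p\in\Lambda_j$ a *neighbor* of $m$ if $|E_j(p)-E_j(m)|\le R^\delta$. Define its *height* to be $h(p)=\prod_{l\ge j}\langle n_l\rangle$. Neighbors of small height carry large amplitudes, so we need them to be rare. Let $Z(R,T)$ count the pairs $(m,p)$ for which $m\in\mathcal M_R$, $p$ is a neighbor of $m$, and $h(p)\le T$.

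**Lemma 3.1.** *For almost every box the following holds for every admissible $k$ and every $j<d$. The ratio $\alpha/a$ is irrational, and for all large $R$ and all $T=1,2,4,\dots$,*
$$Z(R,T)\le R^{2\delta-1}T.\tag{3.5}$$

*Proof.* There are countably many choices of $(k_1,\dots,k_d)$ and $j$. By Fubini's theorem we may fix one, fix every $\alpha_l$ except $\alpha$, and let $\alpha$ range over a compact interval $I\subset(0,\infty)$. Irrationality holds almost everywhere. We estimate $\int_IZ\,d\alpha$, identifying lattice points with their integer coordinates.

There are $O(R^2)$ points $m$ which belong to $\mathcal M_R$ for some $\alpha\in I$. Each does so on a set $I_m$ of diameter $O(1/R)$. Fix $m$ and $\alpha_0\in I_m$, and put
$$u(p)=1+\big||n_{j+1}|-M\big|.$$
The difference $E_j(p)-E_j(m)$ is affine in $\alpha$. Its slope is $n_{j+1}^2-M^2$, of modulus at least $R(u(p)-1)$. So $p$ is a neighbor of $m$ on a subset of $I_m$ of measure $O(R^{\delta-1}/u(p))$. This subset is empty unless
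$$|E_j(p)-E_j(m)|\le CR\quad\text{at }\alpha=\alpha_0.\tag{3.6}$$

We sum $1/u(p)$ over the points satisfying (3.6) and $h(p)\le T$. All their coordinates are $O(R)$. For fixed $\epsilon>0$, a coordinate of modulus at least $\epsilon R$ is determined by the others up to $O(1)$ choices. Also, the number of integer vectors with at most $d$ entries, all $O(R)$, and with $\prod\langle n_l\rangle\le T'$, is $O(T'\log^dR)$ for every $T'>0$.

The points with $|n_l|\ge\epsilon R$ for some $l\ne j+1$ therefore contribute at most
$$C\sum_{|n_{j+1}|\le CR}\frac{T\log^dR}{R\,\langle n_{j+1}\rangle\,u}\le CTR^{-2}\log^{d+1}R,$$
where we used $\langle n_{j+1}\rangle+u\ge R$. For the remaining points, take $\epsilon$ small. Since $|N|$ is comparable to $R$, (3.6) forces $|n_{j+1}|\ge M+\epsilon R$. There are $O(TR^{-1}\log^dR)$ such points, and each has $u\ge\epsilon R$. Altogether,
$$\int_IZ(R,T)\,d\alpha\le CR^{\delta-1}T\log^{d+1}R.$$

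Neighbors have height $O(R^d)$, so only $O(\log R)$ values of $T$ need to be checked. Markov's inequality and the Borel–Cantelli lemma give (3.5). ∎

From now on, fix a box as in Lemma 3.1. Discard from $\mathcal M_R$ each point having a neighbor of height at most $R^{2-3\delta}$. By (3.5), this removes $O(R^{1-\delta})$ points.

Since $\alpha/a$ is irrational, Weyl's equidistribution theorem applies. For each $\epsilon>0$ and large $R$, each of the four parity classes of $(N,M)$ contains at least $c_\epsilon R$ points of $\mathcal M_R$ with $|\xi_m-1/4|<\epsilon$, where $c_\epsilon>0$. Letting $\epsilon$ decrease slowly, we choose sets $\mathcal S_R$ of undiscarded points, with equally many in each parity class, such that
$$|\mathcal S_R|\ge R/\log R,\qquad \max_{m\in\mathcal S_R}|\xi_m-1/4|\to0.$$
Write $\operatorname{Av}$ for the average over $m\in\mathcal S_R$.

Define normalizing factors and weights by
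$$\mu(m)=4NM,\quad \omega(p)=\frac1{h(p)}\quad(j=1);\qquad \mu(m)=2M,\quad \omega(p)=\frac{\langle n_j\rangle}{h(p)}\quad(j\ge2).$$
For $p,v\in\Lambda_j$ and $m\in\mathcal M_R$,
$$|c_j(p)|\le C\omega(p),\qquad \omega(p+v)\le C\langle v\rangle^d\omega(p),\qquad |\mu(m)|\,\omega(m)\le C.\tag{3.7}$$
The next lemma shows that averaging suppresses frequencies outside $\Lambda_{j+1}$.

**Lemma 3.2.** *For $v\in\Lambda_j$ let*
$$g_m(v)=|\mu(m)|\,\omega(m+v)\,\langle E_j(m+v)-E_j(m)\rangle^{-r},\qquad G_R=\operatorname{Av}g_m.$$
*Then $G_R(v)\le C\langle v\rangle^{d-2r}$ on $\Lambda_{j+1}$, and $\sum_{v\notin\Lambda_{j+1}}G_R(v)^2\to0$.*

*Proof.* For $v\in\Lambda_{j+1}$, (3.4) gives $E_j(m+v)-E_j(m)=|v|^2+O(|v|)$. With (3.7), this proves the first claim.

For the second, write $g_m=g_m'+g_m''$, where $g_m'$ is the restriction of $g_m$ to those $v$ for which $m+v$ is a neighbor of $m$. Treating separately the $O(R^d)$ points with $E_j(p)\le2E_j(m)$, we find
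$$\sum_vg_m''(v)^2\le CR^4\big(R^{d-2r\delta}+R^{d-4r}\big).$$
So $\operatorname{Av}g_m''\to0$ in $\ell^2$.

Now fix $v\notin\Lambda_{j+1}$ and suppose $g_m'(v)\ne0$. By (3.4),
$$2t_m\,v\cdot e+|v|^2=O(|v|+R^\delta).$$
Since $|v\cdot e|$ is bounded below, this gives $|v|^2\le CR|v\cdot e|$, and hence $|v|\le CR^{1/2}|v\cdot e|$. The same relation then confines $t_m$ to an interval of length $O(R^{1/2})$ depending only on $v$. Thus $g_m'(v)\neq0$ for only $O(R^{1/2})$ points $m$.

For a neighbor $p$ of $m$ we have $|\mu(m)|\omega(p)\le CR^2/h(p)$. Apply the Cauchy–Schwarz inequality in $m$, group the neighbors by dyadic height, and use (3.5):
$$\sum_{v\notin\Lambda_{j+1}}\big(\operatorname{Av}g_m'(v)\big)^2\le\frac{CR^{1/2}}{|\mathcal S_R|^2}\sum_{\substack{T\ge R^{2-3\delta}\\ T\text{ dyadic}}}\frac{R^4}{T^2}\,R^{2\delta-1}T\le CR^{5\delta-1/2}\log^2R.$$
This tends to zero. ∎

We can now prove the recursive step.

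**Lemma 3.3.** *Fix $k$, $j<d$, $K$, and $z$ with $\operatorname{Im}z\ge W_K$. There are a null set in $\mathbb T$ and a sequence $R\to\infty$ along which*
$$\operatorname{Av}\ \mu(m)\,e^{-im\cdot x}\,Y_j(z+t_m^2,x)\longrightarrow Y_{j+1}(z,x)\tag{3.8}$$
*for every $x$ outside the null set and every $q\in\mathcal Q_K$.*

*Proof.* First replace $Y_j$ by the term $Y_{j,\mathbf p}$ of one word. Substituting $p=m+v$, the left side becomes $e^{iP_L\cdot x}\sum_va_R(v)e^{iv\cdot x}$, where
$$a_R(v)=\operatorname{Av}\ \mu(m)\,c_j(m+v)\,\Phi(w_0,\dots,w_L),\qquad w_\nu=E_j(m+v+P_\nu)-t_m^2-z.$$

Fix $v$. By (3.7), $\mu(m)c_j(m+v)$ is bounded. If some $v+P_\nu\notin\Lambda_{j+1}$, then $|w_\nu|\to\infty$ uniformly in $m$ by (3.4), and $a_R(v)\to0$.

Otherwise $v$ and all letters of $\mathbf p$ lie in $\Lambda_{j+1}$. In that case (3.4) gives $w_\nu\to E_{j+1}(v+P_\nu)-z$ uniformly in $m$. For fixed $n$, the number $Mc(M+n)$ differs by $o(1)$ from the indicator that $M+n$ is odd, and the same holds for $N$. The parity classes are equally represented, so
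$$\operatorname{Av}\ \mu(m)c_j(m+v)\to c_{j+1}(v).$$
Thus we have coefficientwise convergence to $Y_{j+1,\mathbf p}$, which we take to be zero if $\mathbf p$ is not a word in $\Lambda_{j+1}$.

Since $E_j(m)-t_m^2$ is bounded and $\operatorname{Im}z>0$, (3.2) and (3.7) give
$$|a_R(v)|\le C(L+1)^rW_K^{-L}\sum_{\nu=0}^L\langle P_\nu\rangle^d\,G_R(v+P_\nu),$$
with $C$ independent of the word. By Lemma 3.2, $G_R$ is bounded by a fixed element of $\ell^2$ plus a term tending to zero in $\ell^2$. Hence $a_R$ converges in $\ell^2$.

Let $\mathcal E_{R,\mathbf p}(x)$ be the difference between the averaged term and its limit. By Parseval's identity and $\langle P_\nu\rangle\le\prod_l\langle p_l\rangle$,
$$\|\mathcal E_{R,\mathbf p}\|_{L^2}\to0,\qquad \|\mathcal E_{R,\mathbf p}\|_{L^2}\le C(L+1)^{r+1}W_K^{-L}\prod_{l=1}^L\langle p_l\rangle^d.$$

For every $q\in\mathcal Q_K$, the difference of the two sides of (3.8) is bounded in modulus by
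$$\mathcal E_R(x)=\sum_{\mathbf p}|\mathcal E_{R,\mathbf p}(x)|\prod_{l=1}^LK\langle p_l\rangle^{-2d-1},$$
which does not depend on $q$. By the choice of $W_K$, the $L^2$ norms of the summands are dominated by a series with sum at most $C\sum_L(L+1)^{r+1}2^{-L}$. Dominated convergence gives $\|\mathcal E_R\|_{L^2}\to0$. A subsequence then tends to zero almost everywhere. ∎

It remains to read the last signal. Let $k'$ be obtained from $k$ by changing the sign of $k_1$. It is admissible and has the same potential (2.4).

**Lemma 3.4.** *There is an absolute constant $C_0$ with the following property. Let $q,\tilde q\in\mathcal Q_K$ and $\rho,\tilde\rho>0$. Suppose that $\rho Y_d(z,x)=\tilde\rho\tilde Y_d(z,x)$ for $\operatorname{Im}z\ge W_K$, for both $k$ and $k'$. Put*
$$\eta=|k|^{-2}\sum_{n\ne0}\big(|\hat q(nk)|+|\hat{\tilde q}(nk)|\big).$$
*If $\eta\le1$ and*
$$\max\big(|\cos(nk\cdot x/2)|,\ |\cos(nk'\cdot x/2)|\big)>C_0\eta/n\quad\text{for all }n\ge1,\tag{3.9}$$
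*then $\hat q(nk)=\hat{\tilde q}(nk)$ for all $n\in\mathbb Z$.*

*Proof.* Here $\Lambda_d=\mathbb Zk$ and $c_d=1$. The series (3.1) still converges absolutely when $r$ is replaced by $1$. Its sum depends on $x$ only through $s=k\cdot x$. Multiply that sum by $e^{is/4}$ and call the result $u(s,z)$. With $\lambda=z/|k|^2$,
$$u(s+2\pi)=iu(s),\qquad |k|^2(-u''+Qu-\lambda u)=2\pi\sum_{n\in\mathbb Z}i^n\delta_{2\pi n}.$$
For nonreal $\lambda$ this problem has a unique solution. Since $Q(2\pi-s)=Q(s)$, checking continuity and the jump of $u'$ at $0$ gives
$$u(s,z)=\frac{\pi}{|k|^2}\cdot\frac{y_2(2\pi-s,\lambda)+i\,y_2(s,\lambda)}{\Gamma(\lambda)},\qquad0\le s\le2\pi.$$

Let $s\in[0,2\pi)$ be the residue of $k\cdot x$ or of $k'\cdot x$. By hypothesis, $\partial_z^{r-1}(\rho u-\tilde\rho\tilde u)=0$ at $s$. The series shows that $u,\tilde u\to0$ as $z\to i\infty$, so $\rho u=\tilde\rho\tilde u$ at $s$. Continue to real $\lambda$ and separate real and imaginary parts:
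$$\frac{\rho\,y_2(s)}{\Gamma}=\frac{\tilde\rho\,\tilde y_2(s)}{\tilde\Gamma},\qquad \frac{\rho\,y_2(2\pi-s)}{\Gamma}=\frac{\tilde\rho\,\tilde y_2(2\pi-s)}{\tilde\Gamma}.\tag{3.10}$$

At a zero of $\Gamma$, the two numerators on the left cannot both vanish. Otherwise the solutions $y_2(\cdot)$ and $y_2(2\pi-\cdot)$ would be proportional, giving $y_2(2\pi)=y_2'(2\pi)=0$. The same holds on the right. Hence $\Gamma$ and $\tilde\Gamma$ have the same zeros.

By Hadamard's theorem and the asymptotics in Section 2, $\Gamma=\tilde\Gamma$, and $Q$ and $\tilde Q$ have the same mean. Subtract this mean from both potentials and from $\lambda$, so that $\|Q\|_\infty+\|\tilde Q\|_\infty\le\eta$.

Comparing initial values gives $y_2(2\pi-s)+\Gamma y_2(s)=y_2(2\pi)y_1(s)$. So (3.10) yields, for both values of $s$,
$$\rho\,y_2(2\pi,\lambda)\,y_1(s,\lambda)=\tilde\rho\,\tilde y_2(2\pi,\lambda)\,\tilde y_1(s,\lambda).\tag{3.11}$$

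Let $\lambda_n$ be the $n$th Dirichlet eigenvalue of $Q$ on $[0,2\pi]$. Then $|\lambda_n-n^2/4|\le\|Q\|_\infty$. Thus $\tilde y_1(\cdot,\lambda_n)$ solves $y''+(n^2/4)y=Vy$ with $|V|\le\eta$. Variation of constants and Gronwall's inequality give
$$|\tilde y_1(s,\lambda_n)-\cos(ns/2)|\le C_0\eta/n.$$
By (3.9), $\tilde y_1(s,\lambda_n)\ne0$ for one of the two values of $s$. Then (3.11) shows that $\tilde y_2(2\pi,\lambda_n)=0$.

Exchanging the potentials, we conclude that their Dirichlet spectra agree. Theorem 2.3 gives $Q=\tilde Q$. ∎

**Proof of Theorem 2.2.** Fix a box as in Lemma 3.1. Remove from $\mathbb T$ the null sets of Lemma 3.3 for all $k,j,K$ and all $z\in\mathbb Q+i\mathbb Q$ with $\operatorname{Im}z\ge W_K$.

Since $d\ge2$, the vectors $k$ and $k'$ are linearly independent. For $x$ uniform on $\mathbb T$, the pair $(k\cdot x,k'\cdot x)$ is therefore uniform modulo $2\pi$. So the left side of (3.9) is at most $n^{-1}|k|^{-d}$ on a set of measure $O(n^{-2}|k|^{-2d})$, uniformly in $n$ and $k$. These measures are summable over $(n,k)$. After removing another null set, we may assume that for all but finitely many admissible $k$,
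$$\max\big(|\cos(nk\cdot x/2)|,\ |\cos(nk'\cdot x/2)|\big)>n^{-1}|k|^{-d}\quad\text{for all }n\ge1.\tag{3.12}$$

Neither removal depends on the coefficients. Let $x\in D$ be a remaining point, assume (2.2), and choose $K$ with $q,\tilde q\in\mathcal Q_K$. Multiply (2.2) by $t^{r-1}e^{tz}$ and integrate in $t$, with $\operatorname{Re}z$ sufficiently negative. This gives
$$\rho\,\big((H-z)^{-r}f\big)(x)=\tilde\rho\,\big((\tilde H-z)^{-r}\tilde f\big)(x).$$
Since $r>d$, both sides are holomorphic off the spectra. The identity therefore holds for all nonreal $z$.

The odd extension of $f$ is $\chi+g$ with $g\in C^\infty(\mathbb T)$. The terms of the eigenfunction expansion of $g$ decay uniformly faster than any power of the eigenvalue. Also $|\lambda-z-E|^{-1}\le C\langle\lambda\rangle/E$ for real $\lambda$ and $E\ge1$. Hence $((H-z-E)^{-r}g)(x)=O(E^{-r})$. By (3.3), for fixed $z$ with $\operatorname{Im}z\ge W_K$,
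$$\rho Y_1(z+E,x)-\tilde\rho\tilde Y_1(z+E,x)=O(E^{-r}),\qquad E\to+\infty.$$

Fix an admissible $k$ and apply (3.8) with $j=1$. The error contributes $O(R^{2-2r})$, so $\rho Y_2(z,x)=\tilde\rho\tilde Y_2(z,x)$ for rational $z$. By continuity, this holds whenever $\operatorname{Im}z\ge W_K$. Repeating with $j=2,\dots,d-1$ gives $\rho Y_d=\tilde\rho\tilde Y_d$ at $x$, for every admissible $k$.

The number $\eta$ in Lemma 3.4 is $O(|k|^{-2d-3})$. By (3.12), that lemma applies to all but finitely many admissible $k$. The Fourier coefficients of $q-\tilde q$ are therefore supported on the coordinate hyperplanes and finitely many lines.

Since $d\ge2$, some nonzero polynomial $P$ vanishes on this set. Then $P(-i\nabla)(q-\tilde q)=0$ on $\mathbb T$, and in particular in $D$. Now regard $q-\tilde q$ as a smooth function on $\mathbb R^d$ supported in $\overline D$. It satisfies the same equation on all of $\mathbb R^d$. Its Fourier transform is continuous and vanishes wherever $P\ne0$, so $q=\tilde q$. ∎

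**Corollary 3.5.** *Let $D$ and $x\in D_0$ be as in Theorem 1.1.*

1. *Each $\psi\in\mathcal C$ is determined by the moments $\mathbb E^x\tau^n$, $n\ge1$. It is also determined by the values of $F_\psi(t)=\mathbb P^x(\tau\le t)$ on any open interval of positive times.*
2. *Let $\mathcal K\subset\mathcal C$ be compact in the $C^1$ norm, and let $\psi\in\mathcal K$. Let $F_n$ be the empirical distribution function of $n$ independent exit times, and let $\psi_n$ minimize $\|F_\phi-F_n\|_\infty$ over $\phi\in\mathcal K$. Then $\psi_n\to\psi$ in $C^1$ almost surely.*

*Proof.* By (2.1), $1-F_\psi$ is real analytic on $(0,\infty)$ and decays exponentially. Either set of data in (1) therefore determines the distribution of $\tau$.

For (2), Girsanov's theorem bounds the relative entropy of the stopped path law for $\psi$, with respect to that for $\phi$, by $\frac12\|\nabla\psi-\nabla\phi\|_\infty^2\,\mathbb E^x\tau$. By Pinsker's inequality, $\phi\mapsto F_\phi$ is continuous into the supremum norm. It is injective on the compact set $\mathcal K$, so its inverse there is continuous. Finally,
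$$\|F_{\psi_n}-F_\psi\|_\infty\le2\|F_n-F_\psi\|_\infty\to0$$
almost surely, by the Glivenko–Cantelli theorem. ∎
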